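# A Single Scale for Learner's Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson's additive representation theorem recasts learning with a continuum of confidence values as following a flow, for a time that depends on the confidence and on the prior belief. We show that, under the same axioms, the dependence on the prior is never needed. One translation from confidence to time serves all priors and all observations, and it is unique up to a choice of unit. This holds on every Hausdorff belief space, with no differentiability and no continuity in the prior, and a smooth learner yields an equally smooth flow. We then show that, if dependence on the prior is allowed, confidences need not combine at all: on metrizable spaces, the combination axiom can be replaced by idempotence of the full-confidence update. In both cases we give conditions that are necessary and sufficient.

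## 1 Introduction

When can trust in an observation be measured as time spent learning it? Richardson [2025] models a learner by the posterior $F(\chi,\theta)$ that it reaches from a prior $\theta$ after a fixed observation made with confidence $\chi$. His main theorem states that, when confidence ranges over a continuum and five axioms hold, there are a flow $G$ and a continuous translation $g$ such that

$$F(\chi,\theta)=G\big(g(\chi,\theta),\theta\big). \tag{1}$$

Because $g$ may depend on $\theta$, the same confidence may stand for a second from one prior and an hour from another. So (1) describes the routes that beliefs take, but does not yet put a scale on confidence. Richardson notes that the dependence disappears if the confidence domain is already isomorphic to $([0,\infty],+)$. Three examples show what is at stake in general.

**Example 1 (Partial conditioning).** A learner with probability measure $P$ observes an event $\phi$ and moves to $(1-\alpha)P+\alpha(P\mid\phi)$, staying put if $P(\phi)=0$. The quantity $-\log(1-\alpha)$ is additive, like the weight of evidence of Shafer [1976], and it depends on neither $P$ nor $\phi$. This remains true in situations that are awkward for calculus. The space of measures may be infinite-dimensional, the update is generally discontinuous in $P$, and if confidence is reported as $\chi=\sqrt\alpha$, the derivative at zero confidence vanishes. □

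**Example 2 (A floor on belief).** Let $F(\chi,p)=\max(\chi,p)$ on $[0,1]$. This is essentially Richardson's illustration of a prior-dependent translation. Equation (1) holds with $G(t,p)=\min(p+t,1)$ and $g(\chi,p)=\max(\chi-p,0)$. The dependence on $p$ cannot be avoided, because repeating an update changes nothing. □

**Example 3 (Adaptive training).** Run a convergent gradient flow for a time equal to the confidence multiplied by the initial loss. This learner satisfies (1) by construction. Yet in general no single confidence reproduces, from every prior, the effect of two successive updates. So the learner violates Richardson's combination axiom. □

We show that every learner obeying the five axioms behaves like Example 1. Examples 2 and 3 belong to a larger class, which we also characterize.

The first result has classical relatives. Hölder [1901] showed that Archimedean ordered quantities can be measured additively, and Conrad [1959] showed that, for groups, one-sided invariance of the order is enough. Faucett [1955] and Mostert and Shields [1957] described jointly continuous semigroups on an interval, and Aczél [1966] treats additive parameters for families of transformations. Richardson's axioms supply no inverses, no commutativity and no Archimedean property, and they make composition of updates continuous in only one factor. With so little continuity the Mostert–Shields description fails (Example 4), so the hypotheses of Hölder's argument have to be derived.

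The second result descends from Whitney [1933], who parametrized regular families of disjoint curves by flows, using a notion of size for compact sets. Learning paths can merge, stop, and have endpoints that jump as the prior varies. For compact spaces whose paths vary continuously and share one endpoint, the situation is understood through thread actions and arc-smooth continua [Stadtlander, 1968; Fugate et al., 1981]. Artigue [2014] uses Whitney's size to build Lyapunov functions for a given flow. We borrow that device, and add a different construction for the case in which the endpoints jump, as they do for gradient flows with saddle points.

**Contributions.** Section 2 recalls the axioms and isolates three weaker conditions. Section 3 characterizes the learners whose translation ignores the prior (Theorem 1). They include every learner covered by Richardson's theorem, and the resulting flow is essentially unique and inherits the learner's smoothness. Section 4 characterizes the learners that have any additive representation (Theorem 4), with continuous and smooth versions. Proofs are in Appendix A. Appendix B gives examples that mark the limits of both theorems.

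## 2 A Formal Model of Updates and Their Representations

Throughout, the confidence domain $D=[\bot,\top]$ is a continuum, that is, an ordered copy of $[0,1]$. The belief space $\Theta$ is a nonempty Hausdorff space. An *update rule* is a function $F:D\times\Theta\to\Theta$ whose *paths* $F(\cdot,\theta)$ are continuous. This is the first clause of Richardson's axiom L2. Its other clauses ask for differentiability on manifolds, which we assume only when we say so. Manifolds may have boundary or corners, and $C^k$ means locally extendable to a $C^k$ map in charts.

We write $F^\chi=F(\chi,\cdot)$, denote composition by juxtaposition, and call $O(\theta)=F(D,\theta)$ the *orbit* of $\theta$. A state is *at rest* if $O(\theta)=\{\theta\}$, and *moving* otherwise. The set of moving states is $M$.

### 2.1 Axioms

Richardson equips $D$ with an associative operation $*$ satisfying $\bot*a=a$ and $\top*a=\top$, and considers the following axioms.

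- **[L1]** $F^\bot$ is the identity.
- **[FC]** $F^\top F^\top=F^\top$.
- **[L3]** There is a continuous function $\delta(b,a,\theta)\in D$, defined for $a\le b$, with $F(\delta(b,a,\theta),F(a,\theta))=F(b,\theta)$ and $\delta(a,a,\theta)=\bot$.
- **[L4]** If $a\le\chi\le b$ and $F(a,\theta)=F(b,\theta)$, then $F(\chi,\theta)=F(a,\theta)$.
- **[L5]** $F^aF^b=F^{a*b}$.

A *commitment function* satisfies L1–L5, and therefore FC. Read literally, L3 excludes even the rule $e^{-t}\theta$ on $[0,\infty]\times\mathbb R$, since $\delta$ must jump at $a=b=\infty$. We use continuity of $\delta$ only where $b<\top$, so our results hold whether or not that corner is exempted.

We need three weaker conditions.

**Resumption.** An interrupted update can be completed.

- **[Res]** If $a\le b$, then $F(b,\theta)\in O(F(a,\theta))$.

**Locality.** While learning is unfinished, a short stretch of it takes little confidence.

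- **[Loc]** If $F(\chi,\theta)$ is moving and $\varepsilon>\bot$, then $F(b,\theta)\in F([\bot,\varepsilon],F(a,\theta))$ for all $a\le b$ sufficiently close to $\chi$.

**Closure.** Two updates amount to some single update.

- **[Cl]** For all $a,b$, there is $c$ with $F^aF^b=F^c$. Also $F^\top F^b=F^\top$ for all $b$.

Every commitment function satisfies all three. We say that $F$ has *no thresholds* if $F(\chi,\theta)\ne\theta$ whenever $\theta$ is moving and $\chi>\bot$. This follows from L1, L4 and Loc (Lemma 7).

### 2.2 Additive Representations

A *flow* is an update rule $G$ on the domain $[0,\infty]$ such that $G^0$ is the identity and $G^sG^t=G^{s+t}$ for all $s,t\in[0,\infty]$.

**Definition 1.** An *additive representation* of $F$ consists of a flow $G$ with $G^\infty=F^\top$ and a function $g:D\times\Theta\to[0,\infty]$ satisfying (1), where each $g(\cdot,\theta)$ is continuous, nondecreasing, and zero at $\bot$. It is *prior-free* if $g$ does not depend on $\theta$ and $g(\chi)>0$ for $\chi>\bot$. □

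## 3 One Scale for Every Prior

**Theorem 1.** *An update rule $F$ on a Hausdorff space has a prior-free additive representation if and only if it satisfies L1, L4, Cl and Loc. In particular, every commitment function has one.*

*If these conditions hold and some state is moving, the representation $(G,g)$ can be chosen so that, with $T=g(\top)\in(0,\infty]$, the following hold.*

*(a) Each $G^t$ is one of the maps $F^\chi$, and*
$$F^aF^b=F^c\iff g(c)=\min\{g(a)+g(b),\,T\}.$$

*(b) For every prior-free representation $(\tilde G,\tilde g)$ of $F$, there is $\beta\in(0,\infty)$ with $\tilde G^t=G^{\beta t}$ and $g=\min\{\beta\tilde g,T\}$.*

We call such a representation *canonical*. By (a), updates on the same observation always commute. Moreover, once confidences with identical effects are identified, a nontrivial commitment function has only two possible domains: $[0,\infty]$ with addition, and $[0,1]$ with addition truncated at 1. In particular, every commitment function for $*=\max$ is trivial. The rule of Example 2 escapes this conclusion because it violates L3.

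Since the theorem asks so little of $\Theta$, we may treat the observation as part of the belief state. This removes the dependence on the observation as well.

**Corollary 2.** *Let $(F_\phi)_{\phi\in\Phi}$ be commitment functions on $\Theta$ for the same domain $(D,*)$. There are flows $G_\phi$ and a single function $g$ such that each $(G_\phi,g)$ is a prior-free representation of $F_\phi$. The flows in such a family are unique up to one common rescaling of time.*

### 3.1 Smoothness and Vector Fields

Theorem 1 uses no derivatives, but it preserves those that are present. Differentiability in the prior passes to $G$ immediately, by part (a). Differentiability in time takes an argument, in the spirit of the automatic smoothness theorems for group actions [Bochner and Montgomery, 1945; Chernoff and Marsden, 1970].

**Proposition 3.** *Let $(G,g)$ be a canonical representation of $F$, and let $\Theta$ be a manifold wherever derivatives are mentioned.*

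*(a) Let $U\subseteq\Theta$ be open and $0\le k\le\infty$. If $F$ is $C^k$ on $[\bot,\top)\times U$, then $G$ is $C^k$ on $[0,T)\times U$. If also $F^\chi(U)\subseteq U$ for all $\chi<\top$, then $G$ is $C^k$ on $[0,\infty)\times U$.*

*(b) If $F$ is $C^1$ on $[\bot,\top)\times\Theta$, then $T=\infty$. Under L5, therefore, $g(a*b)=g(a)+g(b)$.*

*(c) If the paths of $F$ are merely differentiable, then those of $G$ are differentiable on $(0,\infty)$. The path from $\theta$ is also differentiable at $0$ if $\theta$ is not a boundary point and $F$ is continuous near $(\bot,\theta)$.*

Richardson's proof takes $F$ to be $C^2$, so its setting falls under (a). In (c), some restriction at time zero is necessary (Example 5).

These results bear on Richardson's orderless combination of observations, which adds their vector fields. When $\partial_\chi F$ vanishes at $\bot$, his construction determines each field only up to a positive function of the state, and different choices give different sums. For $C^1$ learners, Corollary 2 and Proposition 3 determine all the fields up to one shared constant. The direction of their sum is then unambiguous.

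## 4 Additivity without Combination

Now let the translation depend on the prior, as in (1). The operation $*$ then plays no role.

**Theorem 4.** *An update rule $F$ on a metrizable space has an additive representation if and only if it satisfies L1, FC, Res and L4. When it does, the representation can be chosen as follows.*

*(a) If $F$ is continuous on $D\times\Theta$, then $g$ and $G$ can be taken continuous everywhere.*

*(b) If $F$ is continuous on $[\bot,\top)\times\Theta$, then $G$ can be taken continuous on $[0,\infty)\times\Theta$, with $g$ continuous on $D\times M$.*

*(c) If $\Theta$ is a manifold, $F$ is $C^{k+1}$ on $[\bot,\top)\times\Theta$ for some $1\le k\le\infty$, and $F$ has no thresholds, then (b) holds with $G$ the flow of a $C^k$ vector field.*

In (b) and (c), we do not claim that $g$ is continuous at priors that are at rest. Its values there have no effect on (1), and continuity there can be impossible (Example 6). Metrizability cannot be weakened to the Hausdorff property (Example 7), and the threshold hypothesis in (c) cannot be dropped (Example 8).

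In terms of the original axioms, either L3 or L5 can be given up.

**Corollary 5.** *Let $F$ be an update rule on a metrizable space that satisfies L1 and L4. If it satisfies L5, or if it satisfies L3 and FC, then it has an additive representation, and Theorem 4 applies. In the second case it has no thresholds.*

Richardson proposes extending his construction to domains such as $([0,1],\max)$, subject to handling points of non-differentiability. By Corollary 5, an additive representation exists for all such rules, and it can be taken continuous whenever the rule is.

## 5 Conclusion

The additive representation theorem contains two separate facts. That beliefs follow a flow depends only on how the orbits fit together. That confidence has a numerical scale, valid for all priors and observations, follows from closure and locality, both of which the original axioms provide.

Two questions remain. Theorem 4(c) produces a flow with one derivative fewer than the learner, and we do not know whether this loss is necessary. Also, both characterizations rely on the linear order of $D$, so they do not address multi-dimensional domains such as the one Richardson associates with the Kalman filter.

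## A Proofs of Main Results

We identify $D$ with $[0,1]$ when convenient. We use the following standard fact. If a continuous map from $D$ to a Hausdorff space has intervals as its fibers, then its image is a point or an arc, and the map is nondecreasing for one of the two natural orders of that arc. Under L4, this applies to every orbit.

**Lemma 6.** *Let $G$ be a flow.*

*(i) If $G(s,\theta)=G(t,\theta)$ with $s<t$, then $G(\cdot,\theta)$ is constant on $[s,\infty]$.*

*(ii) If $(G,g)$ represents $F$, then $F$ and $G$ have the same orbits, and $F$ satisfies L1, FC, Res and L4.*

*Proof.* (i) If $t=\infty$, use $G^rG^\infty=G^\infty$. Otherwise the path is periodic from time $s$ on. It also converges as time tends to $\infty$, so it is constant from time $s$ on.

(ii) By the intermediate value theorem, $O(\theta)=G([0,g(\top,\theta)],\theta)$. Since $G(g(\top,\theta),\theta)=G(\infty,\theta)$, part (i) shows that later times add no points. L1 and FC are immediate, and L4 follows from (i) and the monotonicity of $g$. If $a\le b$, then $F(b,\theta)$ is in the $G$-orbit of $F(a,\theta)$, which gives Res. ∎

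**Lemma 7.** *Assume L1 and L4.*

*(i) FC implies that every state $F^\top(\theta)$ is at rest.*

*(ii) FC and L3 imply Loc.*

*(iii) Loc implies that there are no thresholds.*

*Proof.* (i) The path from $F^\top(\theta)$ ends where it begins, so it is constant by L4.

(ii) If $F(\chi,\theta)$ is moving, then $\chi<\top$ by (i). Now use continuity of $\delta$ at $(\chi,\chi,\theta)$.

(iii) Suppose $\theta$ is moving and $F(\varepsilon,\theta)=\theta$ with $\varepsilon>\bot$. By L4, the confidences that fix $\theta$ form an interval $[\bot,c]$ with $\varepsilon\le c<\top$. Loc at $c$ gives $b>c$ with $F(b,\theta)\in F([\bot,\varepsilon],\theta)=\{\theta\}$, a contradiction. ∎

### A.1 The Prior-Free Representation

**Proof of Theorem 1.** We first prove necessity. Let $(G,g)$ be prior-free. Lemma 6 gives L1 and L4. Each $G^t$ is some $F^\chi$: for $t\le g(\top)$ this is the intermediate value theorem, and for larger $t$ we have $G^t=F^\top$. Together with $F^\top=G^\infty$, this gives Cl. If $F(\chi,\theta)$ is moving, then $g(\chi)<\infty$. For $a\le b$ near $\chi$, we therefore have $g(b)-g(a)<g(\varepsilon)$, so $g(b)-g(a)=g(r)$ for some $r\le\varepsilon$. This gives Loc.

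For sufficiency, assume L1, L4, Cl and Loc. If no state moves, take the constant flow and any increasing homeomorphism $g:D\to[0,\infty]$. Otherwise let
$$S=\{F^\chi:\chi\in D\}\subseteq\Theta^\Theta,$$
with the topology of pointwise convergence. The map $\chi\mapsto F^\chi$ is continuous, and its fibers are intervals by L4. So $S$ is an arc, ordered from $\iota=F^\bot$ to $\omega=F^\top$. By L1 and Cl, it is a monoid with identity $\iota$, and $\omega q=\omega$ for all $q$. For fixed $q$, the map $p\mapsto pq$ is continuous. We do not yet know anything about continuity in $q$.

If every value of $q$ is at rest, then $q=\omega q=\omega$. Hence

$$q<\omega\ \Longrightarrow\ q(\theta)\text{ is moving for some }\theta. \tag{2}$$

*Step 1: $p\mapsto pq$ is nondecreasing and maps $S$ onto $[q,\omega]$.* The fibers of this map are intervals, by L4 applied at each state $q(\theta)$. Suppose $p<p'$ and $pq>p'q$. Since $\omega q=\omega$, the intermediate value theorem gives $p''>p'$ with $p''q=pq$. Then $p'$ lies in the same fiber, a contradiction. The image is $[q,\omega]$ by continuity.

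*Step 2: if $u>\iota$ and $q<\omega$, then $uq>q$.* Otherwise $uq=q$ by Step 1. Then $u$ fixes a moving state by (2), contrary to Lemma 7(iii).

*Step 3: if $u>\iota$, then $u^n\to\omega$.* The powers are nondecreasing by Step 1. Suppose their limit $q$ is less than $\omega$. They then increase strictly, by Step 2. Write $u^n=F^{a_n}$, so that $\bot<a_1<a_2<\cdots$. The limit $c$ of the $a_n$ satisfies $F^c=q$. By (2), choose $\theta$ with $F(c,\theta)$ moving.

Apply Loc at $c$ with $\varepsilon=a_1$. For large $n$, writing $x=u^n(\theta)$, there is $r\le a_1$ with
$$F(r,x)=F(a_{n+2},\theta)=F(a_2,x).$$
Since $r\le a_1\le a_2$, L4 gives $u(x)=u^2(x)$. So $u(x)$ is at rest, by Lemma 7(iii). But then $q(\theta)=\lim_m u^m(\theta)=u(x)$ is at rest, a contradiction.

*Step 4: multiplication is also nondecreasing in the right factor.* We first show that $pu\ge p$ for all $p,u$. This is clear if $u=\iota$ or $p=\omega$. In the remaining case, suppose $pu\le p$. Then $u^n\le p$ implies $u^{n+1}=u^nu\le pu\le p$, by Step 1. By induction all powers of $u$ are at most $p<\omega$, contradicting Step 3.

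Now let $q\le q'$. By Step 1, $q'=uq$ for some $u$. Therefore $pq'=(pu)q\ge pq$.

*Step 5: measuring $S$.* We can now follow Hölder's counting argument. For $u>\iota$ and $p<\omega$, let
$$N_u(p)=\max\{n\ge0:u^n\le p\},$$
which is finite by Step 3.

We claim that $N_u(v)\to\infty$ as $u\downarrow\iota$, for each $v\in(\iota,\omega)$. Choose $w\in(\iota,v)$ and write $v=w'w$. Then $w'>\iota$ and $\min(w,w')^2\le v$. Iterating gives, for each $j$, some $u>\iota$ with $u^{2^j}\le v$. The same inequality holds for all smaller $u$, proving the claim.

Monotonicity in both factors gives
$$N_u(p)+N_u(q)\le N_u(pq)\le N_u(p)+N_u(q)+2\qquad\text{if }pq<\omega, \tag{3}$$
$$N_v(p)N_u(v)\le N_u(p)<(N_v(p)+1)(N_u(v)+1)\qquad\text{if }p<\omega,\ \iota<v<\omega. \tag{4}$$
For (3), put $m=N_u(p)$ and $n=N_u(q)$. Then $u^{m+n}\le pq\le u^{m+n+2}$, and powers increase strictly until they reach $\omega$. For (4), put $m=N_v(p)$ and $n=N_u(v)$. Then $u^{mn}\le v^m\le p<v^{m+1}\le u^{(m+1)(n+1)}$.

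Fix a unit $e\in(\iota,\omega)$. Applying (4) to both $p$ and $e$ gives, for $\iota<v\le e$,
$$\frac{N_v(p)}{N_v(e)+1}\le\liminf_{u\downarrow\iota}\frac{N_u(p)}{N_u(e)}\le\limsup_{u\downarrow\iota}\frac{N_u(p)}{N_u(e)}\le\frac{N_v(p)+1}{N_v(e)}.$$
Take the lower limit of the rightmost expression as $v\downarrow\iota$. Since $N_v(e)\to\infty$, it follows that
$$\ell(p)=\lim_{u\downarrow\iota}\frac{N_u(p)}{N_u(e)}$$
exists and is finite. We have $\ell(\iota)=0$ and $\ell(e)=1$. Taking $v=\min(p,e)$ shows that $\ell(p)>0$ for $p>\iota$. By (3), $\ell(pq)=\ell(p)+\ell(q)$ whenever $pq<\omega$. With Step 1, this makes $\ell$ strictly increasing. Extend it by $\ell(\omega)=T:=\sup_{p<\omega}\ell(p)$.

*Step 6: $\ell$ is an isomorphism onto $[0,T]$ with truncated addition.* As $u\downarrow\iota$, we have $\ell(u)\le1/N_u(e)\to0$. By Step 1, any $p<\omega$ can be written as $wu^{N_u(p)}$, and necessarily $w<u$. So the values $\ell(u^n)=n\ell(u)$, for $0\le n\le N_u(p)$, come within $\ell(u)$ of every point of $[0,\ell(p)]$. Thus the range of $\ell$ is dense in $[0,T]$. A strictly increasing function on an arc with such a range has no jumps, so $\ell$ is a homeomorphism onto $[0,T]$.

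Suppose $pq=\omega$ and $q<\omega$. Let $p_0\le p$ be the least element with $p_0q=\omega$, and note that $p_0>\iota$. Letting $p'\uparrow p_0$ in $\ell(p'q)=\ell(p')+\ell(q)$ gives $T=\ell(p_0)+\ell(q)\le\ell(p)+\ell(q)$. The case $q=\omega$ is trivial, so for all $p,q$,
$$\ell(pq)=\min\{\ell(p)+\ell(q),T\}. \tag{5}$$

Define $g(\chi)=\ell(F^\chi)$ and $G^t=\ell^{-1}(\min\{t,T\})$. By (5), $G$ is a flow, and (1) and (a) hold. Lemma 7(iii) gives $g(\chi)>0$ for $\chi>\bot$.

*Step 7: uniqueness.* Let $(\tilde G,\tilde g)$ be prior-free. As in the proof of necessity, $\tilde G^t\in S$ for all $t$. The function $\lambda(t)=\ell(\tilde G^t)$ is continuous on $[0,\infty]$, with $\lambda(0)=0$, $\lambda(\infty)=T$, and $\lambda(s+t)=\min\{\lambda(s)+\lambda(t),T\}$. Near zero it is finite and additive, so $\lambda(t)=\beta t$ there. Subdividing $t$ gives $\lambda(t)=\min\{\beta t,T\}$ for all finite $t$, and continuity at $\infty$ forces $\beta>0$. Hence $\tilde G^t=G^{\beta t}$ and $g=\lambda\circ\tilde g$, proving (b). ∎

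**Proof of Corollary 2.** Give $\Phi$ the discrete topology, and define a rule on $\Phi\times\Theta$ by $F(\chi,(\phi,\theta))=(\phi,F_\phi(\chi,\theta))$. It satisfies L1, L4 and Loc because each $F_\phi$ does, and it satisfies Cl because the $F_\phi$ share the operation $*$. Apply Theorem 1. Each $G^t$ is some $F^\chi$, so it preserves the first coordinate and restricts to flows $G_\phi$. Any other such family assembles into a prior-free representation of $F$. Uniqueness therefore follows from Theorem 1(b), or from Lemma 6(ii) if no state moves. ∎

**Proof of Proposition 3.** For $0\le t<T$, let $h(t)<\top$ be the least $\chi$ with $g(\chi)=t$. Then $G^t=F^{h(t)}$, the function $h$ is increasing, and $h(t)\to\bot$ as $t\to0$. By Lebesgue's theorem on monotone functions, $h$ has a finite derivative at arbitrarily small times $t_0>0$.

(a) For a compact interval $J\subset[0,T)$ and an open set $N\subseteq U$, the map $g\times\mathrm{id}:g^{-1}(J)\times N\to J\times N$ is a closed surjection, hence a quotient map. So a function of $(t,\theta)$ is continuous if it becomes continuous on substituting $t=g(\chi)$. This shows that $G$ is continuous on $[0,T)\times U$.

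Let $k\ge1$, fix $\theta_0\in U$, and work in a chart near $(0,\theta_0)$. The same observation shows that the derivatives $\partial_\theta^\alpha G$ with $|\alpha|\le k$ are jointly continuous. Choose a differentiability point $t_0$ of $h$ so small that, for $c=h(t_0)$, the matrix $\partial_\theta F(c,\theta_0)$ is invertible. Using the local inverse of $F^c$,
$$G(s,\theta)=(F^c)^{-1}\big(F(h(t_0+s),\theta)\big)$$
for $(s,\theta)$ near $(0,\theta_0)$. So $G(\cdot,\theta)$ has a right derivative at zero, namely
$$X(\theta)=h'(t_0)\,\partial_\theta F(c,\theta)^{-1}\,\partial_\chi F(c,\theta),$$
and $X$ is $C^{k-1}$ near $\theta_0$. By the flow property, $G(\cdot,\theta)$ has the continuous right derivative $X\circ G$. Therefore, on some neighborhood $[0,\eta)\times N$ of $(0,\theta_0)$ that $G$ maps into $U$,
$$G(t,\theta)=\theta+\int_0^tX(G(s,\theta))\,ds. \tag{6}$$

Suppose $G$ is $C^j$ on this neighborhood, with $j<k$. Then $\partial_tG=X\circ G$ is $C^j$, so every derivative of $G$ of order $j$ that involves $t$ is $C^1$. A derivative $\partial^\alpha_\theta G$ with $|\alpha|=j$ has continuous $\theta$-derivatives, as noted above. By (6), it also has the continuous $t$-derivative $\partial_\theta^\alpha(X\circ G)$. So $G$ is $C^{j+1}$, and by induction it is $C^k$ on $[0,\eta)\times N$.

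The identity $G(t+s,\theta)=F^{h(t)}(G(s,\theta))$ extends this to $[0,T)\times N$, and $\theta_0$ was arbitrary. If $U$ is invariant, then for any $k\ge0$ the identity $G^t=(G^{t/n})^n$ extends the conclusion to all finite times.

(b) Suppose $T<\infty$. Take a moving state $\theta$, and let $t\in(0,T]$ be the first time at which $G(t,\theta)$ equals the rest state $z=F^\top(\theta)$. Near $(\bot,z)$, the matrix $\partial_\theta F$ is close to the identity. So all $F^\chi$ with $\chi$ small are injective on one fixed convex neighborhood of $z$. But for small $s>0$, the map $F^{h(s)}$ sends both $z$ and the nearby point $G(t-s,\theta)\ne z$ to $z$, a contradiction.

(c) Given $t>0$, choose a differentiability point $t_0<t$ of $h$. For small $|s|$,
$$G(t+s,\theta)=F\big(h(t_0+s),G(t-t_0,\theta)\big),$$
which is differentiable at $s=0$.

For time zero, we use the classical argument that semiflows on manifolds have no start points [Bhatia and Hájek, 1969]. As in (a), $G$ is continuous near $(0,\theta)$. Take a small closed coordinate ball about $\theta$. For small $s>0$, the map $x\mapsto\theta+x-G(s,x)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $x$, so $\theta=G(s,x)$. Then $G(t,\theta)=G(s+t,x)$ is differentiable at $t=0$. ∎

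### A.2 The General Representation

We begin by showing that orbits fit together.

**Lemma 8.** *Assume L1, FC, Res and L4. If $x=F(a,\theta)$, then $O(x)=F([a,\top],\theta)$, and the order of $O(x)$ agrees with that of $O(\theta)$. The only state at rest in $O(\theta)$ is its last point.*

*Proof.* Let $z=F^\top(\theta)$, which is at rest by Lemma 7(i). By Res, the connected set $A=F([a,\top],\theta)$ lies in $O(x)$. In particular $z=F(c,x)$ for some $c$. By Res again, $F(\top,x)\in O(z)=\{z\}$. So $A$ contains both ends of $O(x)$, and hence equals it. An arc has only one natural order with a given first point, so the orders agree. Finally, if $x$ is at rest, then $z\in O(x)=\{x\}$. ∎

For $y\in O(x)$, we may therefore write $[x,y]$ for the orbit segment from $x$ to $y$, without specifying a prior. We measure segments using the following construction of Whitney [1933], whose short proof we include.

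**Lemma 9.** *In a metric space of diameter at most 2, there is a function $\mu$ from nonempty compact sets to $[0,1]$ that is continuous in the Hausdorff distance, vanishes on singletons, satisfies $\mu(A)\ge\frac14\operatorname{diam}A$, and satisfies $\mu(A)<\mu(B)$ whenever $A\subsetneq B$.*

*Proof.* Let $\mu_n(A)$ be the maximum of $\min_{i<j}d(x_i,x_j)$ over $x_1,\dots,x_n\in A$, and put $\mu=\sum_{n\ge2}2^{-n}\mu_n$. Each $\mu_n$ is monotone and 2-Lipschitz, and $\mu_2$ is the diameter. For strictness, take $b\in B\setminus A$ and $r=d(b,A)>0$. Set $\mu_1=\infty$. By compactness $\mu_n(A)\to0$, so there is a largest $n$ with $\mu_n(A)\ge r$. Adding the point $b$ shows that $\mu_{n+1}(B)\ge r>\mu_{n+1}(A)$. ∎

**Proof of Theorem 4: the equivalence and part (a).** Necessity is Lemma 6. For sufficiency, fix a compatible metric $d\le1$ and let $V(\theta)=\mu(O(\theta))$. By Lemmas 8 and 9, $V$ restricts to a decreasing homeomorphism from $O(\theta)$ onto $[0,V(\theta)]$. Let $G(t,\theta)$ be the point of $O(\theta)$ at which $V$ equals $\max\{V(\theta)-t,0\}$, and let
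$$g(\chi,\theta)=V(\theta)-V(F(\chi,\theta)).$$
By Lemma 8, $G$ is a flow, and $(G,g)$ represents $F$.

Suppose $F$ is continuous on $D\times\Theta$. Since $D$ is compact, $O(\theta)$ varies continuously in the Hausdorff distance, so $V$ and $g$ are continuous. Let $(t_n,\theta_n)\to(t,\theta)$, and write $G(t_n,\theta_n)=F(\chi_n,\theta_n)$. Every subsequence has a further subsequence along which $\chi_n$ converges. Along it, $G(t_n,\theta_n)$ converges to a point of $O(\theta)$ with $V$-value $\max\{V(\theta)-t,0\}$. That point is $G(t,\theta)$, so $G$ is continuous. ∎

**Proof of Theorem 4(b).** Now $V$ may be discontinuous, because it depends on the whole orbit. We replace it with local quantities that look only a short way ahead, and add up their decreases.

The set $M$ is open, since $\theta\in M$ exactly when $F(\chi,\theta)\ne\theta$ for some $\chi<\top$. Its complement is nonempty by Lemma 7(i). Let $\rho(x)=d(x,\Theta\setminus M)$, and cover $M$ by the balls of radius $\rho(p)/5$ about the points $p\in M$. By paracompactness and Urysohn's lemma, there are continuous functions $f_i:\Theta\to[0,3]$ such that each support lies in one of these balls, the supports are locally finite in $M$, and the sets $\{f_i=3\}$ cover $M$. By the choice of radii,
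$$f_i(x)>0\ \text{ and }\ d(x,y)\ge\rho(x)/2\quad\Longrightarrow\quad f_i(y)=0. \tag{7}$$

*Step 1: local potentials.* Fix $i$, write $f=f_i$, and put $\kappa=\max\{f-2,0\}$. Define
$$d_i(x,y)=\min\{d(x,y)+|\kappa(x)-\kappa(y)|,\ \kappa(x)+\kappa(y)\}.$$
The first expression is a metric for which $\kappa$ is 1-Lipschitz, so $d_i$ is a continuous pseudometric, bounded by 2. It collapses $\{f\le2\}$ to a point and identifies nothing else. Let $\mu^{(i)}(A)$ be the size, from Lemma 9, of the image of $A$ in the quotient metric space.

For $0<s<1$, let $\sigma_s(x)$ be the least $\chi$ with $f(F(\chi,x))\le s$. It is less than $\top$, because $f$ vanishes at the last point of $O(x)$. Put
$$A_s(x)=F([\bot,\sigma_s(x)],x),\qquad W_i(x)=\int_0^1\mu^{(i)}(A_s(x))\,ds.$$
The integrand is bounded and monotone in $s$.

We claim that $W_i$ is continuous. Let $x_n\to x$. Then $F(\cdot,x_n)$ and $f\circ F(\cdot,x_n)$ converge uniformly on compact subsets of $[\bot,\top)$. Hence, for each small $\eta>0$ and all large $n$,
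$$\sigma_{s+\eta}(x)\le\sigma_s(x_n)\le\sigma_{s-\eta}(x).$$
The monotone function $s\mapsto\sigma_s(x)$ is continuous at all but countably many $s$. At each continuity point, $\sigma_s(x_n)\to\sigma_s(x)$, so $A_s(x_n)\to A_s(x)$ in the Hausdorff distance of $d_i$. Dominated convergence proves the claim.

*Step 2: behavior along a segment $[x,y]$.* The potential has three properties.

1. If $f>1$ on $[x,y]$, then $W_i(x)\ge W_i(y)$, because $A_s(x)=[x,y]\cup A_s(y)$ for every $s$. The inequality is strict if $f(x)>2$ and $y\ne x$, since the image of $x$ in the quotient then lies outside the image of $A_s(y)$.
2. If $f<2$ on $[x,y]$, then $W_i(x)\le W_i(y)$. Indeed, either $A_s(x)\subseteq[x,y]$, in which case it has size zero, or $A_s(x)=[x,y]\cup A_s(y)$, in which case it has the same image as $A_s(y)$.
3. If $f(x)=0$, then $W_i(x)=0$. If $f(x)=3$, then $W_i(x)\ge\frac14$, since every $A_s(x)$ has $d_i$-diameter at least 1.

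*Step 3: an additive length.* Let $L_i[x,y]$ be the total decrease of $W_i$ along $[x,y]$. That is, it is the supremum of $\sum_j(W_i(x_j)-W_i(x_{j+1}))^+$ over finite increasing sequences in the segment. It is additive under concatenation of segments.

Fix $(\chi,\theta)$ with $\chi<\top$. For $m$ large, each piece $F([j\chi/m,(j+1)\chi/m],\theta)$ lies in one of the open sets $\{f>1\}$ and $\{f<2\}$. By compactness, the same $m$ works for all nearby $(\chi,\theta)$. By properties 1 and 2, $W_i$ is monotone on each piece, so
$$L_i[\theta,F(\chi,\theta)]=\sum_{j=0}^{m-1}\Big(W_i\big(F(\tfrac{j}{m}\chi,\theta)\big)-W_i\big(F(\tfrac{j+1}{m}\chi,\theta)\big)\Big)^+.$$
Thus the left side is finite and continuous on $[\bot,\top)\times\Theta$.

Let $L=\sum_iL_i$ and $g(\chi,\theta)=L[\theta,F(\chi,\theta)]$. Consider the open set $\Omega=\{(\chi,\theta):F(\chi,\theta)\in M\}$. For $(\chi,\theta)\in\Omega$, the segment $[\theta,F(\chi,\theta)]$ is a compact subset of $M$, by Lemma 8. It therefore has a neighborhood meeting only finitely many supports, and the other $W_i$ vanish on that neighborhood. So $g$ is finite and continuous on $\Omega$.

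Given $x\in M$, choose $i$ with $f_i(x)=3$. Property 1, applied to a short initial segment, shows that $L[x,y]>0$ for all $y\in O(x)\setminus\{x\}$. Property 3 and (7) give
$$d(x,y)\ge\rho(x)/2\quad\Longrightarrow\quad L[x,y]\ge\tfrac14. \tag{8}$$
The last point of $O(x)$ is at distance at least $\rho(x)$ from $x$. So some $x'\in O(x)$ has $d(x,x')=\rho(x)/2$, and $x'$ is again moving. Iterating (8) shows that $L[x,\cdot]$ is unbounded on $O(x)\cap M$.

Consequently, for $\theta\in M$, the map $y\mapsto L[\theta,y]$ is an increasing homeomorphism from $O(\theta)$ onto $[0,\infty]$. Let $G(\cdot,\theta)$ be its inverse, and let $G$ fix the states at rest. By additivity of $L$, $G$ is a flow, and $(G,g)$ represents $F$.

*Step 4: continuity.* At a point $(\chi,\theta)\in(D\times M)\setminus\Omega$, we have $g=\infty$. Given $K$, choose $a<\chi$ with $(a,\theta)\in\Omega$ and $g(a,\theta)>K$. For nearby $(\chi',\theta')$, we get $g(\chi',\theta')\ge g(a,\theta')>K$. So $g$ is continuous on $D\times M$.

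Next let $(t_n,\theta_n)\to(t,\theta)\in[0,\infty)\times M$. Choose $a$ with $t<g(a,\theta)<\infty$. For large $n$, there is $\chi_n\le a$ with $g(\chi_n,\theta_n)=t_n$. Every limit point $\chi$ of $(\chi_n)$ satisfies $g(\chi,\theta)=t$. Hence $G(t_n,\theta_n)=F(\chi_n,\theta_n)\to G(t,\theta)$.

Finally, let $z$ be at rest. By (8), for $t\le\frac15$ and any $x$, we have $d(G(t,x),x)\le\rho(x)/2\le d(x,z)/2$. Iterating,
$$d(G(t,x),z)\le(3/2)^{\lceil5t\rceil}\,d(x,z)$$
for all finite $t$. So $G$ is continuous at $(t,z)$. ∎

**Proof of Theorem 4(c).** As in Richardson's proof, we glue together local vector fields. Here their compatibility comes from Lemma 8, in place of L5.

Fix $x_0\in M$ and a chart around it. Choose $\varepsilon\in(\bot,\top)$ and a convex neighborhood $N\subseteq M$ of $x_0$ such that, on $[\bot,\varepsilon]\times N$, the map $F$ stays in the chart and $\|\partial_\theta F-I\|\le\frac12$. Each $F^\chi$ with $\chi\le\varepsilon$ is then injective on $N$. Since there are no thresholds, $\partial_\chi F(c,x_0)\ne0$ for some $c\in(\bot,\varepsilon)$. After shrinking $N$,
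$$Y(x)=\partial_\theta F(c,x)^{-1}\,\partial_\chi F(c,x)$$
is a nowhere vanishing $C^k$ field on $N$.

We claim that $Y(x)$ points forward along $O(x)$ for each $x\in N$. Take a nondegenerate segment $[x,y]\subset N$. For $\chi\le c$, the points $F^\chi(x)$ and $F^\chi(y)$ of the arc $O(x)$ are distinct and vary continuously with $\chi$. So their order never changes. The continuous injection $F^c:[x,y]\to O(x)$ is therefore an increasing homeomorphism onto $[F^c(x),F^c(y)]$. It follows that, for small $s\ge0$,
$$\gamma_x(s)=(F^c)^{-1}(F(c+s,x))$$
is an increasing, regular $C^{k+1}$ parametrization of an initial segment of $O(x)$, with $\gamma_x'(0)=Y(x)$.

The open ray spanned by $Y(x)$ is thus the forward tangent ray of $O(x)$ at $x$, which does not depend on any of our choices. Treating each component separately, we may assume $\Theta$ is second countable. Choose countably many such local fields $Y_n$, and smooth functions $\psi_n\ge0$ compactly supported in their domains, so that the sets $\{\psi_n>0\}$ cover $M$. If $\epsilon_n>0$ decreases fast enough, then
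$$X=\sum_n\epsilon_n\psi_nY_n$$
converges in $C^k$ on compact subsets of $\Theta$. The field $X$ vanishes off $M$, and at each point of $M$ it lies on the forward tangent ray.

By Lemma 8, $\gamma_x'(s)$ lies on the forward tangent ray at $\gamma_x(s)$. So $\gamma_x$ can be reparametrized as an integral curve of $X$. Hence the integral curve from any moving $x$ advances strictly along $O(x)$ for a positive time.

Consider the maximal time interval on which it does so. At the end of that interval the curve converges to a point of $O(x)$, since it is monotone in a compact arc. If the interval were bounded, the limit could not be a zero of $X$, by uniqueness of solutions. The limit would then be moving and the curve could advance further, a contradiction. So the interval is $[0,\infty)$. The limit is then a zero of $X$, and hence equals $F^\top(x)$.

Let $G$ be the forward flow of $X$, with $G^\infty=F^\top$. It is $C^k$ on $[0,\infty)\times\Theta$. For $\theta\in M$, its path is an increasing homeomorphism from $[0,\infty]$ onto $O(\theta)$, so (1) determines $g(\cdot,\theta)$. Put $g=0$ at priors that are at rest. This is an additive representation.

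It remains to check continuity of $g$ on $D\times M$. Let $(\chi_n,\theta_n)\to(\chi,\theta)$ there, with $t=g(\chi,\theta)<\infty$, so that $\chi<\top$. Suppose $g(\chi_n,\theta_n)\ge t+1$ infinitely often. For those $n$, there is $a_n\le\chi_n$ with $F(a_n,\theta_n)=G(t+1,\theta_n)$. A limit point $a\le\chi$ then satisfies $g(a,\theta)=t+1$, contradicting monotonicity. So $g(\chi_n,\theta_n)$ is eventually bounded. Each of its limit points $t'$ satisfies $G(t',\theta)=F(\chi,\theta)$, and hence equals $t$. Points where $g=\infty$ are handled as in Step 4 of part (b). ∎

**Proof of Corollary 5.** L5 implies Cl and FC. Step 1 of the proof of Theorem 1 uses only L1, L4 and Cl, and shows that for $a\le b$ there is $r$ with $F^b=F^rF^a$. This gives Res. In the second case, L3 gives Res directly, and Lemma 7 shows that there are no thresholds. ∎

## B Deferred Examples

**Example 4 (Locality is needed).** Let $D=\Theta$ be $\{0,1,2,\dots\}\times[0,\infty)$ in the lexicographic order, with an absorbing top element added. This is a continuum. Define
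$$(i,a)*(j,b)=\begin{cases}(j,\,a+b)&\text{if }i=0,\\(i+j,\,a)&\text{if }i>0,\end{cases}\qquad F(\chi,\theta)=\chi*\theta.$$
The operation is associative, since both bracketings of $(i,a)*(j,b)*(k,c)$ equal $(i+j+k,\ a+\mathbf 1_{i=0}\,b+\mathbf 1_{i=j=0}\,c)$. For $\theta<\top$, the path from $\theta$ is an order isomorphism of $D$ onto $[\theta,\top]$. So $F$ is an update rule that satisfies L1, L4 and L5 and has no thresholds. But $(1,0)*(0,1)=(1,0)$, whereas $(0,1)*(1,0)=(1,1)$. The updates do not commute, so there is no prior-free representation. □

**Example 5 (Differentiability at time zero).** On $D=\Theta=[0,\infty]$, let $F(\chi,x)=\sqrt{x^2+\chi^2}$, which is differentiable in each variable separately. Its canonical representation is $g(\chi)=\chi^2$ and $G(t,x)=\sqrt{x^2+t}$. The path of $G$ from the boundary point $0$ is not differentiable at $t=0$. □

**Example 6 (Continuity of $g$ at rest).** Let $D=[0,\infty]$ and $\Theta=[0,1]$, with $0$ and $1$ at rest. For $0<x<1$, let $F^\chi$ raise the log-odds of $x$ by
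$$a(\chi,x)=e^{-1/x}\Big(\frac{\chi}{\chi+x}+\chi x\Big),$$
with $F(\infty,x)=1$. The factor $e^{-1/x}$ makes $F$ smooth on $[0,\infty)\times[0,1]$, and all the hypotheses of Theorem 4(c) hold.

Suppose $(G,g)$ is a representation with $g$ continuous everywhere. For $0<x\le y<1$, let $\tau(x,y)$ be the time $G$ takes from $x$ to $y$. By Lemma 6, it is well defined, finite and additive, and it is positive when $x<y$.

Put $x_0=x$ and $x_{j+1}=F(x_j,x_j)$. Each step raises the log-odds by at least $\frac12e^{-1/x}$, while $a(1/x,x)\le2e^{-1/x}$. So $F(1/x,x)\le x_4$, and
$$g(1/x,x)\le\sum_{j=0}^3g(x_j,x_j)\longrightarrow4g(0,0)=0\qquad\text{as }x\to0.$$
Thus $g(\infty,0)=0$. But $g(\infty,x)\ge\tau(\frac14,\frac12)>0$ for all $0<x\le\frac14$, a contradiction. □

**Example 7 (Metrizability is needed).** Let $\Theta$ be the closed long ray, with its least point $0$ at rest. For $\theta>0$, let $F(\cdot,\theta)$ be any decreasing homeomorphism from $D$ onto $[0,\theta]$. Then L1, FC, Res and L4 hold. Fix $p>0$. In an additive representation, the time taken from $\theta>p$ to $p$ would be finite and strictly increasing in $\theta$. This would embed the first uncountable ordinal in $\mathbb R$, which is impossible. □

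**Example 8 (Thresholds obstruct smoothness).** On $\Theta=\mathbb R^2$, let $F(\chi,(x,y))=(a(\chi)x,\,b(\chi)y)$, with $a$ and $b$ smooth on $D=[0,1]$. Let $a$ decrease strictly from 1 to 0 on $[0,\frac12]$ and then vanish. Let $b$ equal 1 on $[0,\frac12]$ and then decrease strictly to 0. This smooth rule satisfies L1, FC, Res and L4, so it has a continuous additive representation.

It has none with differentiable paths. For $y\ne0$, the path of $G$ from $(1,y)$ reaches $(0,y)$ horizontally, at a finite positive time, and leaves vertically. If the path is differentiable, its velocity there is zero. By the flow property, the path from $(0,1)$ then has zero velocity at all times, although $(0,1)$ is a moving state. □
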